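\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\BJ}{\boldsymbol{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mi}{\mathrm{i}}

\begin{document}

\title{\bf On Ling's Coupling Bound for the Finite Kuramoto\\ Model on Dense Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ Kuramoto oscillators with coupling strength $K>0$ and mean-zero natural frequencies $\bomega$, on a network of minimum degree at least $\mu(n-1)$, where $\mu>3/4$. Ling proved that if $\|\bomega\|_\infty<K(\sqrt{\mu-3/4}+\mu-1)$, then there is exactly one stable equilibrium up to rotation, and that it is phase cohesive and locally exponentially attracting. We derive the whole theorem, existence included, from one short static estimate. The proof needs no invariant region, no differential inequality and no case distinction. One additional application of the Cauchy--Schwarz inequality gives the same conclusion under the weaker condition $\|\bomega\|_\infty<K(2\mu-3/2)$.
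\end{abstract}

\section{Introduction}\label{s:intro}

Oscillators with different natural frequencies can lock to a common frequency when they interact strongly enough. The standard description of this effect is due to Kuramoto~\cite{Kura75}; see~\cite{DB14} for its history and applications. On an undirected network with adjacency matrix $(a_{ij})$ and $n\geq2$ nodes, it reads
\begin{equation}\label{model}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),\qquad 1\leq i\leq n,
\end{equation}
with natural frequencies $\omega_i$ and coupling strength $K>0$. Weak coupling may leave the system without a locked state, while a sparse network may support several stable ones. This leads to the following question:
\begin{equation}\label{question}
\textit{How much coupling and density force exactly one stable locked state?}
\end{equation}
Ling~\cite{Ling20} gave an explicit sufficient condition. Our purpose is to give a simpler proof of that theorem.

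\subsection{Related works and our contribution}

Most work on~\eqref{question} concerns identical oscillators on networks of minimum degree at least $\mu(n-1)$. Taylor~\cite{Taylor12} showed that the in-phase state is the only stable one if $\mu\geq0.9395$. The constant was lowered to $0.7929$ by Ling, Xu and Bandeira~\cite{LXB19}, to $0.7889$ by Lu and Steinerberger~\cite{LS20}, and to $3/4$ by Kassabov, Strogatz and Townsend~\cite{KST21}. McRae~\cite{McRae25} deduced the last bound from a spectral criterion. Lepsveridze and Zhang~\cite{LZ26} went below $3/4$, and a computer-assisted preprint of O'Keeffe~\cite{OK26} identifies the threshold as $0.6929\ldots$.

For non-identical oscillators, D\"orfler and Bullo~\cite{DB11} treated the complete graph and Ling~\cite{Ling20} treated dense networks. The only proof of Ling's theorem known to us is the original one, which has three lemmas. The first bounds the order parameter of a stable equilibrium, confines the phases to two opposite quadrants, and empties one quadrant by testing the Jacobian on a cut. The second shows that a cohesive region is invariant, by following the extreme oscillators and counting their common neighbors in two cases. The third produces an equilibrium by integrating a differential inequality for $\|\dot\btheta\|^2$.

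Of these steps we keep only the bound on the order parameter. From it we read off directly that every phase difference has a positive cosine. Our main observation is that \emph{this estimate already implies existence}. It requires only a semidefinite Jacobian, so it applies on the boundary of the cohesive region and excludes equilibria there. As the frequencies are turned on, the in-phase equilibrium therefore cannot leave the region. Both dynamical lemmas become unnecessary. We also show that the hypothesis can be relaxed to $\|\bomega\|_\infty<K(2\mu-3/2)$, which to our knowledge is new for $\bomega\neq0$ and $\mu<1$.

Several ingredients are borrowed, and we prove each where it is used. The order parameter bound~\eqref{eq:order} comes from~\cite{LXB19}, in the form given in~\cite{KST21}. For $\bomega=0$, the comparison~\eqref{eq:field} of local and global mean fields is equation~(8) of~\cite{LZ26}. That the coupling map is an injective local diffeomorphism on the cohesive region is standard; see~\cite{HJB18}. Continuation from the in-phase state is also a familiar device; see~\cite{GGA26} for the complete graph. Section~\ref{ss:linear} adapts the idea of~\cite{KST21} of bounding the second order parameter from below. The only results we use without proof are the inverse function theorem and Lyapunov's linearization principle.

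\subsection{Organization}

Section~\ref{s:theorem} fixes the definitions and states the results. Section~\ref{s:examples} discusses their tightness and is not needed for the proofs, which are in Section~\ref{s:proofs}.

\subsection{Notation}

Vectors and matrices are in boldface, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\succeq0$ means positive semidefinite. The all-ones vector is $\bone$, and $V:=\bone^\perp\subset\RR^n$. For a configuration $\btheta\in\RR^n$ we write
\[
z_j:=e^{\mi\theta_j},\qquad c_{ij}:=\cos(\theta_i-\theta_j),\qquad s_{ij}:=\sin(\theta_i-\theta_j).
\]
All summation indices run from $1$ to $n$.

\section{Preliminaries and main theorems}\label{s:theorem}

\begin{definition}[Dense networks]
A simple undirected graph on $n$ nodes is \emph{$\mu$-dense} if its minimum degree is at least $\mu(n-1)$.
\end{definition}

We put $\delta:=1-\mu$. Since self-loops do not affect~\eqref{model}, we set $a_{ii}=1$. Then
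\begin{equation}\label{eq:dense}
\frac1n\sum_j(1-a_{ij})\leq\delta,\qquad 1\leq i\leq n.
\end{equation}
If $\delta<1/2$, any two nodes have a common neighbor, so the network is connected.

Write~\eqref{model} as $\dot\btheta=\bomega-K\bff(\btheta)$, where $f_i(\btheta):=\frac1n\sum_j a_{ij}s_{ij}$. The map $\bff$ takes values in $V$ and is invariant under the rotations $\btheta\mapsto\btheta+\alpha\bone$. We work in the rotating frame, where $\bomega\in V$. Then $\sum_i\dot\theta_i=0$, so the \emph{frequency synchronized solutions}, those with $\dot\theta_1=\dots=\dot\theta_n$, are exactly the equilibria $\bff(\btheta)=\bomega/K$. Equilibria are counted modulo $2\pi$ in each phase and up to rotation.

The derivative $\BJ(\btheta):=D\bff(\btheta)$ is symmetric, annihilates $\bone$, and satisfies
\begin{equation}\label{eq:form}
\bx^\top\BJ(\btheta)\bx=\frac1{2n}\sum_{i,j}a_{ij}c_{ij}(x_i-x_j)^2 .
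\end{equation}

\begin{definition}[Stability]
An equilibrium $\btheta$ is \emph{stable} if $\BJ(\btheta)$ is positive definite on $V$, and \emph{weakly stable} if $\BJ(\btheta)\succeq0$.
\end{definition}

The first notion is the one used in~\cite{Ling20}. Lyapunov's linearization principle~\cite[Chapter~4]{Khalil02} says that an equilibrium of a smooth vector field is locally exponentially stable if every eigenvalue of the linearization has negative real part, and unstable if some eigenvalue has positive real part. Here the linearization is $-K\BJ(\btheta)$. In particular, every Lyapunov stable equilibrium is weakly stable.

\begin{definition}[Phase cohesiveness]
A configuration lies in $\Delta(\gamma)$ if its phases have representatives modulo $2\pi$ with $|\theta_i-\theta_j|<\gamma$ for all $i,j$.
\end{definition}

\begin{theorem}[Ling~\cite{Ling20}]\label{thm:main}
Let the network be $\mu$-dense with $\mu>3/4$, let $\sum_i\omega_i=0$, and assume
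\begin{equation}\label{eq:main}
\|\bomega\|_\infty<K\left(\sqrt{\mu-\tfrac34}+\mu-1\right).
\end{equation}
Then~\eqref{model} has exactly one weakly stable equilibrium $\btheta^*$ up to rotation. It is stable and lies in $\Delta(\pi/2)$. Every solution starting sufficiently near $\btheta^*$ converges exponentially fast to a rotation of $\btheta^*$, and its frequencies $\dot\theta_i(t)$ tend to zero exponentially fast.
\end{theorem}

\begin{remark}
The displayed statement in~\cite[Theorem~2.1]{Ling20} omits the word ``stable'', but the abstract and the proof there include it. It is needed: for $\bomega=0$, every point of $\{0,\pi\}^n$ is an equilibrium.
\end{remark}

\begin{theorem}\label{thm:linear}
Theorem~\ref{thm:main} remains true with~\eqref{eq:main} replaced by
\begin{equation}\label{eq:linear}
\|\bomega\|_\infty<K\left(2\mu-\tfrac32\right).
\end{equation}
\end{theorem}

Since $(\mu-\frac12)^2=(\mu-\frac34)+(1-\mu)^2$, condition~\eqref{eq:linear} is strictly weaker than~\eqref{eq:main} when $\mu<1$. At $\mu=0.8$, for example, the bound on $\|\bomega\|_\infty/K$ rises from about $0.024$ to $0.1$. Two special cases connect these results to earlier ones.
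\begin{enumerate}[(i)]
\item Complete graphs, $\mu=1$. Both conditions become $K>2\|\bomega\|_\infty$. This is the condition $K>\omega_{\max}-\omega_{\min}$ of~\cite{DB11} when $\omega_{\max}=-\omega_{\min}$.
\item Identical oscillators, $\bomega=0$. Condition~\eqref{eq:main} gives the threshold $(3-\sqrt2)/2$ of~\cite{LXB19}, and~\eqref{eq:linear} gives the threshold $3/4$ of~\cite{KST21}.
\end{enumerate}

\section{Examples}\label{s:examples}

Two examples show that Theorem~\ref{thm:linear}, as a statement about weakly stable equilibria, is tight at $\mu=1$ and at $\mu=3/4$. We make no claim of tightness in between.

\subsection{Two clusters on the complete graph}

Let $n$ be even. Give half of the oscillators frequency $w>0$ and the other half frequency $-w$. When the equilibrium equations are summed over the first half, the internal terms cancel, leaving $\frac n2w\leq\frac Kn\cdot\frac{n^2}4$. Hence there is no equilibrium if $w>K/2$.

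\subsection{Four clusters on a ring}

This obstruction is well known; see~\cite{KST21,LZ26,OK26}. Arrange four cliques of size $m$ in a cycle and join consecutive cliques completely. Take $\bomega=0$ and give the $\ell$th clique the phase $\ell\pi/2$. This is an equilibrium outside $\Delta(\pi/2)$. It is weakly stable by~\eqref{eq:form}, because $c_{ij}\in\{0,1\}$ on every edge. The density $(3m-1)/(4m-1)$ increases to $3/4$.

\section{Proofs}\label{s:proofs}

\subsection{Weak stability forces cohesiveness}

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:dense} with $\delta<1/4$. Let $\btheta\in\RR^n$ satisfy $\BJ(\btheta)\succeq0$ and
\[
\kappa:=\|\bff(\btheta)\|_\infty<\sqrt{1/4-\delta}-\delta .
\]
Then $c_{ij}>0$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $r:=\frac1n\sum_jz_j$ and $r_2:=\frac1n\sum_jz_j^2$. We show that $r$ is far from the origin, yet close to the ray through each $z_i$.

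Adding~\eqref{eq:form} for $\bx=(\cos\theta_i)_i$ and $\bx=(\sin\theta_i)_i$, and using $|z_i-z_j|^2=2-2c_{ij}$, gives $\sum_{i,j}a_{ij}(c_{ij}-c_{ij}^2)\geq0$. The averages of $c_{ij}$ and $c_{ij}^2$ over all $(i,j)$ are $|r|^2$ and $(1+|r_2|^2)/2$. As $c_{ij}-c_{ij}^2\geq-2$, we obtain
\begin{equation}\label{eq:order}
|r|^2\;\geq\;\frac{1+|r_2|^2}2+\frac1{n^2}\sum_{i,j}(1-a_{ij})(c_{ij}-c_{ij}^2)\;\geq\;\frac12-2\delta .
\end{equation}

Put $d_i:=\frac1n\sum_ja_{ij}c_{ij}=J_{ii}+\frac1n>0$. The local field $\frac1n\sum_ja_{ij}z_j$ equals $(d_i-\mi f_i)z_i$, and by~\eqref{eq:dense} it is within $\delta$ of $r$. Hence
\begin{equation}\label{eq:field}
|r-d_iz_i|\leq\kappa+\delta .
\end{equation}
Now take $u=d_iz_i$ and $v=d_jz_j$ in the identity
$2\operatorname{Re}(u\bar v)=|r|^2-|r-u|^2-|r-v|^2+|r-u-v|^2$. This gives
\begin{equation}\label{eq:key}
2d_id_jc_{ij}\geq|r|^2-2(\kappa+\delta)^2 .
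\end{equation}
The right side is positive by~\eqref{eq:order} and the assumption on $\kappa$.
\end{proof}

\subsection{Existence and uniqueness of the cohesive equilibrium}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set
\[
C:=\{\btheta\in V:\ |\theta_i-\theta_j|<\pi/2\ \text{ for all } i,j\}
\]
is bounded, convex and open in $V$. By~\eqref{eq:form}, $\BJ(\btheta)\succeq0$ for $\btheta\in\overline C$. For $\btheta\in C$ it is positive definite on $V$, since the network is connected.

\emph{Existence.} The segment $S:=\{t\bomega/K:0\leq t\leq1\}\subset V$ meets $\bff(C)$ at $\bff(0)=0$. If $\btheta\in\overline C$ and $\bff(\btheta)\in S$, then Lemma~\ref{lem:key} applies by~\eqref{eq:main} and gives $\btheta\in C$. Thus
\[
S\cap\bff(C)=S\cap\bff(\overline C).
\]
The left side is open in $S$, by the inverse function theorem for $\bff:C\to V$. The right side is compact. Since $S$ is connected, both equal $S$. So $\bff(\btheta^*)=\bomega/K$ for some $\btheta^*\in C$, and this equilibrium is stable and cohesive.

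\emph{Uniqueness.} Let $\btheta$ be any weakly stable equilibrium. By Lemma~\ref{lem:key}, all $c_{ij}$ are positive. Choose representatives with $|\theta_i-\theta_1|<\pi/2$. Then $|\theta_i-\theta_j|<\pi$, and $c_{ij}>0$ improves this to $|\theta_i-\theta_j|<\pi/2$. After a rotation, $\btheta\in C$. With $\bx:=\btheta-\btheta^*\in V$,
\begin{equation}\label{eq:mono}
\bx^\top\big(\bff(\btheta)-\bff(\btheta^*)\big)=\int_0^1\bx^\top\BJ(\btheta^*+t\bx)\,\bx\;\mathrm dt .
\end{equation}
The left side vanishes, and the integrand is positive unless $\bx=0$. Hence $\btheta=\btheta^*$.

\emph{Exponential synchronization.} The flow commutes with rotations and preserves $V$, so we may assume $\btheta(0)\in V$. On $V$ the linearization $-K\BJ(\btheta^*)$ is negative definite. Nearby solutions therefore converge to $\btheta^*$ exponentially fast. Since $\bff$ is Lipschitz, $\dot\btheta=K(\bff(\btheta^*)-\bff(\btheta))$ also decays exponentially.
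\end{proof}

\subsection{Extension to the weaker coupling condition}\label{ss:linear}

\begin{lemma}\label{lem:linear}
Lemma~\ref{lem:key} remains true with the assumption on $\kappa$ replaced by $\kappa<\frac12-2\delta$.
\end{lemma}

\begin{proof}
Inequalities~\eqref{eq:order}--\eqref{eq:key} did not use the assumption on $\kappa$, so it suffices to show $|r|^2>2(\kappa+\delta)^2$. Put $\beta:=n^{-2}\sum_{i,j}(1-a_{ij})s_{ij}^2$. Since $c_{ij}-c_{ij}^2\geq s_{ij}^2-2$, the first inequality in~\eqref{eq:order} yields
\begin{equation}\label{eq:order2}
|r|^2\geq\tfrac12-2\delta+\tfrac12|r_2|^2+\beta>\kappa+\beta .
\end{equation}
Rotate so that $r>0$. Then $r\sin\theta_i=f_i+\frac1n\sum_j(1-a_{ij})s_{ij}$, and the Cauchy--Schwarz inequality with~\eqref{eq:dense} gives
\[
r^2\sin^2\theta_i\leq\Big(\kappa+\frac1n\sum_j(1-a_{ij})|s_{ij}|\Big)^2\leq(\kappa+\delta)\Big(\kappa+\frac1n\sum_j(1-a_{ij})s_{ij}^2\Big).
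\]
Averaging over $i$ and using $\kappa+\beta<r^2$, we find $\frac1n\sum_i\sin^2\theta_i\leq\kappa+\delta<\frac12-\delta$. Hence $|r_2|\geq\frac1n\sum_i\cos2\theta_i>2\delta$. Returning to~\eqref{eq:order2},
\[
r^2>\tfrac12-2\delta+2\delta^2=2\left(\tfrac12-\delta\right)^2>2(\kappa+\delta)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Condition~\eqref{eq:linear} says that $\|\bomega\|_\infty/K<\frac12-2\delta$. The argument of Section~\ref{ss:main} applies unchanged, with Lemma~\ref{lem:linear} in place of Lemma~\ref{lem:key}.
\end{proof}

\begin{remark}
The dynamical lemmas of~\cite{Ling20}, which follow~\cite{DB11}, give something beyond the statement of the theorem: every solution starting in $\Delta(\pi/2)$ synchronizes exponentially fast. We have not needed this, but their argument remains valid under~\eqref{eq:linear}.

Indeed, given $\btheta(0)\in C$, choose $\gamma<\pi/2$ larger than all phase differences of $\btheta(0)$ and of $\btheta^*$, with $K(1-2\delta)\sin\gamma>2\|\bomega\|_\infty$. Suppose there is a first time at which some $\theta_i-\theta_j$ equals $\gamma$. Every $\theta_k$ then lies between $\theta_j$ and $\theta_i$, so $s_{ik},s_{kj}\geq0$ and $s_{ik}+s_{kj}\geq\sin\gamma$. At least $(1-2\delta)n$ indices $k$ have $a_{ik}=a_{jk}=1$. Therefore
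\[
\dot\theta_i-\dot\theta_j\leq2\|\bomega\|_\infty-K(1-2\delta)\sin\gamma<0,
\]
which is impossible at a first hitting time. So all phase differences stay below $\gamma$. Let $\lambda>0$ be the least eigenvalue of $\BJ(0)$ on $V$. Then~\eqref{eq:form} and~\eqref{eq:mono} give $\frac{\mathrm d}{\mathrm dt}\|\btheta-\btheta^*\|^2\leq-2K\lambda\cos\gamma\,\|\btheta-\btheta^*\|^2$.
\end{remark}

\end{document}
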